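# The Exact Price of Anarchy for Non-atomic Congestion Games with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the price of anarchy in the routing model of Wang, Doan and Chen, in which demands are independent random variables and link costs are polynomials of degree at most $m$ with nonnegative coefficients. We characterize the worst case exactly when at most $n$ origin–destination pairs share a link, and evaluate it in three settings. (a) For affine costs we give a closed form for every $n$. (b) For positive-valued demands with finite $(m+1)$-th moments we give the exact value for every class of distributions when $n$ is unrestricted, and for every $n$ when the demands have one distribution up to scale. We also find the best possible bound in terms of the largest normalized moments, with no restriction on their size. (c) For normal demands we give the exact value when the coefficients of variation are equal, and also when they are unequal but at most 1, provided that $n=1$ or $n\ge 8$.

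## 1. Introduction

In a non-atomic congestion game, a continuum of travelers choose routes through a network whose links slow down with use. Selfish choices lead to a user equilibrium (Wardrop, 1952). The price of anarchy (PoA) of Koutsoupias and Papadimitriou (1999) compares its total cost with that of a system optimum. For deterministic demands and polynomial costs of degree at most $m$ with nonnegative coefficients, the worst case is $1/(1-\beta_m)$, where
$$\beta_m=m(m+1)^{-1-1/m}$$
(Roughgarden and Tardos, 2002; Roughgarden, 2003).

Wang et al. (2013) extended this theory to random demands, with routes chosen before the demands are known. Let $\underline\theta$ and $\overline\theta$ be the smallest and largest coefficients of variation, $\overline\theta^{(j)}$ the largest normalized $j$-th moment, and $n$ the largest number of origin–destination (O-D) pairs sharing a link. For affine costs, their Theorem 7 gives
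$$\mathrm{PoA}\le \frac{4(1+\overline\theta^2)(n+\underline\theta^2)}{3n+4\underline\theta^2}.\tag{1}$$
For polynomial costs and positive-valued demands, their Theorem 13 gives
$$\mathrm{PoA}\le\frac{\overline\theta^{(m+1)}}{1-\beta_m\big(\overline\theta^{(m)}\big)^{1+1/m}}\tag{2}$$
as long as the denominator is positive. Their Theorem 15 treats normal demands under a similar restriction. These bounds were shown to be tight only in special cases.

The journal version (Wang et al., 2014) also adapts the geometric method of Correa et al. (2008), and again reports tightness in special cases. We quote the formulas of the preprint and have not checked those of the journal version. Where our values are exact, however, no valid bound in the same parameters can be smaller.

Later work has considered other models of uncertain demand. Correa et al. (2019) showed that the deterministic bounds survive in a Bayesian model, where users evaluate costs conditionally on traveling. Cominetti et al. (2019) found tight bounds for atomic games with affine costs and random participation, where identical participation probabilities are the worst case. Neither result covers the equilibria of Wang et al.

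Here we replace the three bounds by exact values. All demands are assumed to have finite moments up to order $m+1$.

- **Affine costs.** The exact value is (1) with $\underline\theta$ replaced by $\overline\theta$ (Theorem 4).
- **Positive-valued demands.** We determine the PoA for every class of distributions when $n$ is unrestricted, and for every $n$ when the demands share one distribution up to scale (Theorem 6). We also find the best bound in the parameters $\overline\theta^{(j)}$ (Theorem 7). It is always finite, and it equals $\overline\theta^{(m+1)}/(1-\beta_m)$ wherever (2) applies.
- **Normal demands.** We give a bound without any restriction on variability. We obtain the exact value if $\underline\theta=\overline\theta$, or if $\overline\theta\le1$ and either $n=1$ or $n\ge8$ (Theorem 10).

These results rest on a duality criterion (Theorem 1). It follows the smoothness and primal–dual methods of Roughgarden (2015), Nadav and Roughgarden (2010) and Bilò (2018), and its worst-case instances use cyclic shifts as in Chandan et al. (2019). To make the method exact in this model, we give each demand distribution its own multiplier.

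Section 2 recalls the model. Section 3 proves the criterion and applies it to the three settings. Section 4 compares the results with the earlier bounds, and Section 5 states what remains open.

## 2. Model with stochastic demand

### 2.1. The route choice model

The model is that of Wang et al. (2013). A finite directed network has link set $E$ and a finite set $I$ of O-D pairs, or *commodities*. Commodity $i$ may use the set $P_i$ of all paths from its origin to its destination. Its demand is $D_i=d_iX_i$, where $d_i>0$ and $\mathbb E X_i=1$. We call $X_i$, or its distribution, the *shape* of the demand. Demands are independent unless stated otherwise. We write
$$\theta_i^2=\operatorname{Var}X_i,\qquad \underline\theta=\min_i\theta_i,\qquad \overline\theta=\max_i\theta_i,\qquad \overline\theta^{(j)}=\max_i\mathbb E X_i^j .$$

Fix $m\ge1$. Link $e$ has cost $c_e(z)=\sum_{j=0}^m b_{ej}z^j$ with $b_{ej}\ge0$. Every shape is assumed to satisfy $1\le \mathbb EX^j<\infty$ for $j\le m+1$. Given finite moments, this holds for positive-valued shapes, for normal shapes, and for all shapes when $m=1$. By expansion, if the $X_i$ are independent and $x_i\ge0$, then for $j\le m+1$ the moment $\mathbb E(\sum_i x_iX_i)^j$ is nondecreasing in each $x_i$ and is at least $(\sum_ix_i)^j$.

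A strategy $\mathbf p$ gives each commodity a probability distribution $(p^i_k)_{k\in P_i}$ on its paths. The mean flow of commodity $i$ on link $e$, and the random total flow on $e$, are
$$x^i_e=d_i\sum_{k\in P_i:\,e\in k}p_k^i,\qquad V_e=\sum_i x_e^iX_i .$$

### 2.2. Equilibrium and system optimum

A strategy $\mathbf p$ is a *user equilibrium* (UE-SD) if every commodity uses only paths of least expected cost. If $y^i_e$ are the mean flows of any other strategy, a UE-SD therefore satisfies
$$\sum_{e}\mathbb E[c_e(V_e)]\,(y_e^i-x_e^i)\ge0\qquad\text{for each } i\in I.\tag{3}$$
A *system optimum* (SO-SD) minimizes $T(\mathbf p)=\sum_e\mathbb E[V_ec_e(V_e)]$.

## 3. Price of anarchy

Let $\mathcal X$ be a nonempty class of shapes and let $n\in\{1,2,\dots,\infty\}$. Consider all instances whose shapes lie in $\mathcal X$ and in which each link lies on paths of at most $n$ commodities. We define $\mathrm{PoA}_m(\mathcal X,n)$ as the least $\rho$ such that $T(\mathbf p)\le\rho\,T(\mathbf p')$ in every such instance, for every UE-SD $\mathbf p$ and every strategy $\mathbf p'$.

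A commodity with a private link of zero cost can be added without changing any cost. Hence it makes no difference below whether parameters such as $\underline\theta$ and $\overline\theta^{(j)}$ are read as bounds or are required to be attained.

### 3.1. An exact criterion

**Definition 1.** A *configuration* consists of a degree $j\in\{0,\dots,m\}$, a finite list of $k\le n$ independent shapes $X_1,\dots,X_k$ from $\mathcal X$ (repetitions allowed), and vectors $x,y\in\mathbb R^k_+$. Put $V=\sum x_iX_i$ and $U=\sum y_iX_i$. A function $\mu:\mathcal X\to[0,\infty)$ *certifies* $\rho$ if every configuration satisfies
$$\mathbb EV^{j+1}+\mathbb EV^j\sum_i\mu_i(y_i-x_i)\le\rho\,\mathbb EU^{j+1},\qquad\text{where }\mu_i=\mu(X_i).\tag{4}$$

For $j=0$, these inequalities say exactly that $1\le\mu\le\rho$. For $j\ge1$, they are trivial when $x=0$, and otherwise we may scale so that $\mathbb EV^j=1$. Then (4) holds as soon as some number $\kappa$ satisfies
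$$\mathbb EV^{j+1}+\kappa\le\sum_i\mu_ix_i,\tag{5}$$
$$\sum_i\mu_iy_i-\rho\,\mathbb EU^{j+1}\le\kappa.\tag{6}$$

**Theorem 1.** *Let $1\le\rho<\infty$. Then $\mathrm{PoA}_m(\mathcal X,n)\le\rho$ if and only if some function certifies $\rho$.*

*Proof.* Suppose that $\mu$ certifies $\rho$. Apply (4) to the flows of $\mathbf p$ and $\mathbf p'$ on link $e$, multiply by $b_{ej}$, and sum over $e$ and $j$. This gives
$$T(\mathbf p)+\sum_i\mu_i\sum_e\mathbb E[c_e(V_e)](y^i_e-x^i_e)\le\rho\,T(\mathbf p'),$$
and the double sum is nonnegative by (3).

Now suppose that no function certifies $\rho$. Each inequality (4) defines a closed subset of the compact space $[0,\rho]^{\mathcal X}$. So finitely many of them have no common solution there. They involve a finite set $\mathcal Y$ of shapes. Add the inequalities $\mu(X)\le\rho$ for $X\in\mathcal Y$, which come from configurations of degree 0, and discard the trivial configurations with $j\ge1$ and $x=0$. We obtain finitely many configurations $h$ whose inequalities have no solution in $\mathbb R_+^{\mathcal Y}$.

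After division by $\mathbb EV^j>0$, the inequality of $h$ reads $\sum_X\Delta_{hX}\,\mu(X)\le\rho S_h-T_h$, where
$$T_h=\frac{\mathbb EV^{j+1}}{\mathbb EV^j},\qquad S_h=\frac{\mathbb EU^{j+1}}{\mathbb EV^j},\qquad \Delta_{hX}=\sum_{i:\,X_i\text{ has shape }X}(y_i-x_i).$$
Farkas' lemma gives weights $w_h\ge0$ such that
$$\sum_hw_hT_h>\rho\sum_hw_hS_h,\qquad \sum_hw_h\Delta_{hX}\ge0\quad(X\in\mathcal Y).$$
All three quantities are homogeneous of degree one in $(x,y)$. We may therefore drop the configurations of weight zero and rescale the others so that $w_h=1$.

Next, decrease entries of the vectors $y$ until $\sum_h\Delta_{hX}=0$ for every $X$. This does not increase any $S_h$. The $x$-entries and the $y$-entries of shape $X$ now have the same total $d_X$. Delete the shapes with $d_X=0$.

Let $\nu\le n$ be the largest length of a list. For each $X$ and each $a\in\mathbb Z_\nu$, create a commodity $(X,a)$ with shape $X$, mean demand $d_X$, and its own origin and destination. For each $h$ and each $a\in\mathbb Z_\nu$, create a link $(h,a)$ with its own endpoints and cost $z^j/\mathbb EV^j$, where $j$ and $V$ are those of $h$.

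Assign position $i$ of link $(h,a)$ to the commodity $(X_i,a+i)$. Join that commodity's origin to the tail of the link, and the head of the link to its destination, by links of zero cost.

The positions of a link belong to distinct commodities, and the paths of a commodity correspond exactly to its positions. So each link lies on paths of at most $n$ commodities. Moreover, each commodity of shape $X$ receives exactly one copy of every position of shape $X$. Hence the $x$-entries define a strategy $\mathbf p$, and the $y$-entries define a strategy $\mathbf p'$.

Under $\mathbf p$ every path has expected cost 1, so $\mathbf p$ is a UE-SD. Finally,
$$T(\mathbf p)=\nu\sum_hT_h>\rho\,\nu\sum_hS_h=\rho\,T(\mathbf p').\qquad\square$$

To evaluate the criterion we need some notation. For a shape $X$, let $\overline X_n$ be the average of $n$ independent copies, and put
$$r_j(X)=\frac{\mathbb EX^{j+1}}{\mathbb EX^j},\qquad a_j(X)=(\mathbb EX^j)^{1/j}.$$
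If $\mathbb EV^j=1$ and $W=V/\mathbb EV$, then $\sum x_i=1/a_j(W)$ and $\mathbb EV^{j+1}=r_j(W)/a_j(W)$. For a constant multiplier $\mu$, condition (5) thus becomes
$$r_j(W)+\kappa\,a_j(W)\le\mu.\tag{7}$$
For condition (6) we use
$$K_j(\mu,\rho,\ell):=\max_{u\ge0}\,(\mu u-\rho\ell u^{j+1})=\beta_j\,\mu\Big(\frac{\mu}{\rho\ell}\Big)^{1/j}.$$
Both factors of $\beta_j=\frac j{j+1}(j+1)^{-1/j}$ increase with $j$. In particular, $K_j(\mu,\rho,1)$ increases with $j$ when $\mu\le\rho$.

**Definition 2.** For shapes $X$ and $Y$, let $q_j=\mathbb EX^j/\mathbb EY^{j+1}$ and
$$\Gamma_m(X,Y)=\min_{\mu>\max_{j\le m} r_j(X)}\ \max\Big\{\mu,\ \max_{1\le j\le m}\frac{\beta_j^{\,j}\,q_j\,\mu^{j+1}}{(\mu-r_j(X))^j}\Big\}.$$
Equivalently, $\Gamma_m(X,Y)$ is the least $\rho$ for which some $\mu\in[1,\rho]$ satisfies
$$r_j(X)+\kappa_j\,a_j(X)\le\mu\quad(1\le j\le m),\qquad\text{where }\kappa_j=K_j(\mu,\rho,\mathbb EY^{j+1}).\tag{8}$$

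**Lemma 2.**

*(a) If $X\in\mathcal X$ and $n<\infty$, then $\mathrm{PoA}_m(\mathcal X,n)\ge\Gamma_m(X,\overline X_n)$.*

*(b) Suppose that every convex combination $W$ of at most $n$ independent shapes from $\mathcal X$ satisfies $r_j(W)\le r_j(X)$, $a_j(W)\le a_j(X)$ and $\mathbb EW^{j+1}\ge\mathbb EY^{j+1}$ for $1\le j\le m$. Then $\mathrm{PoA}_m(\mathcal X,n)\le\Gamma_m(X,Y)$.*

*(c) $\mathrm{PoA}_m(\mathcal X,1)=\sup_{X\in\mathcal X}\Gamma_m(X,X)$.*

*Proof.* (a) Let $\mu(\cdot)$ certify $\rho$. Apply (4) to $n$ copies of $X$, with $V=X_1/a_j(X)$ and $U=u\overline X_n$. Maximizing over $u$ gives (8) with $\mu=\mu(X)$ and $Y=\overline X_n$.

(b) Use the constant multiplier from (8). The hypotheses give (7) and (6) with $\kappa=\kappa_j$.

(c) For a single shape this follows from (a) and (b). When $n=1$, each configuration involves only one shape, so certificates for the individual shapes can be combined. $\square$

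In many cases $\Gamma_m$ reduces to the explicit function
$$\Phi_m(r,q)=\begin{cases}\dfrac{r}{1-\beta_m\,q^{1/m}}, & q\le m+1,\\[2ex] rq, & q\ge m+1.\end{cases}$$
A formula with the same two branches arises for approximate equilibria of deterministic games (Christodoulou et al., 2011).

**Lemma 3.**

*(a) For $r,q>0$ we have $\Phi_m(r,q)=\min_{\mu>r}\max\{\mu,\ \beta_m^m\,q\,\mu^{m+1}/(\mu-r)^m\}$. The minimizer satisfies $\Phi_m(r,q)/\mu=\max\{1,q/(m+1)\}$.*

*(b) If $r_j(X)$ and $q_j^{1/j}$ are nondecreasing for $1\le j\le m$, then $\Gamma_m(X,Y)=\Phi_m(r_m(X),q_m)$, with the same minimizer.*

*(c) $\Phi_m(r,1/r)$ is increasing for $r\ge1$.*

*Proof.* (a) The second term decreases until $\mu=(m+1)r$, where it equals $rq$, and then increases. If $q\ge m+1$, it is the larger term at that point. Otherwise the two terms meet at $\mu=r/(1-\beta_mq^{1/m})<(m+1)r$, and the minimum is there.

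(b) We have $\kappa_ja_j(X)=\beta_j\mu(\mu/\rho)^{1/j}q_j^{1/j}$, which is nondecreasing in $j$ when $\mu\le\rho$. So the case $j=m$ of (8) implies the others.

(c) The reciprocal $r^{-1}-\beta_mr^{-1-1/m}$ has derivative $-r^{-2}\big(1-((m+1)r)^{-1/m}\big)<0$. $\square$

### 3.2. Affine cost functions

For affine costs we give smaller multipliers to the less variable commodities. This removes $\underline\theta$ from the bound.

**Theorem 4.** *Let the largest coefficient of variation in $\mathcal X$ be $\overline\theta$. For every finite $n$,*
$$\mathrm{PoA}_1(\mathcal X,n)=\frac{4(1+\overline\theta^2)(n+\overline\theta^2)}{3n+4\overline\theta^2}.$$

*Proof.* Put $s=\overline\theta^2$, $\alpha=1+s/n$ and $\kappa=(1+s)/(4\alpha-1)$. The claimed value is
$$\rho=\Phi_1(1+s,1/\alpha)=4\alpha\kappa=1+s+\kappa.$$
Lemmas 2(a) and 3(b) give the lower bound. For $n=1$, Lemmas 2(c) and 3 give the upper bound.

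Let $n\ge2$. Then $4\alpha-1\le3(1+s)$, so $\kappa\ge1/3$ and $1+\kappa\le4\kappa=\rho/\alpha$. We show that the multipliers $\mu_i=1+\kappa+\theta_i^2\in[1,\rho]$ certify $\rho$.

If $\mathbb EV=\sum x_i=1$, then
$$\mathbb EV^2+\kappa=1+\kappa+\sum_i\theta_i^2x_i^2\le\sum_i\mu_ix_i,$$
which is (5).

For (6), write $\theta_i^2=t_is$ with $t_i\in[0,1]$, and put
$$u_0=\sum_i(1-t_i)y_i,\qquad u_1=\sum_it_iy_i,\qquad z=u_0/\alpha+u_1.$$
Then $\sum\mu_iy_i=(1+\kappa)u_0+\rho u_1\le\rho z$. The Cauchy–Schwarz inequality gives $u_1^2\le n\sum t_iy_i^2$. Hence
$$\mathbb EU^2=(u_0+u_1)^2+s\sum_it_iy_i^2\ \ge\ u_0^2+2u_0u_1+\alpha u_1^2\ \ge\ \alpha z^2 .$$
The left side of (6) is therefore at most $\rho(z-\alpha z^2)\le\rho/(4\alpha)=\kappa$. $\square$

**Example 1.** The value is attained on parallel links. Take $n$ links of cost $z$ and one link of cost 1, all available to $n$ commodities with mean demand 1 and variance $s$. Sending commodity $i$ along the $i$-th link is a UE-SD of cost $n(1+s)$.

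Suppose instead that each commodity uses each of the first $n$ links with probability $1/(2\alpha n)$, and the constant link otherwise. The cost is then $n(1-1/(4\alpha))$, and the ratio is $\rho$. Here the planner gains both by relieving congestion and by pooling independent fluctuations.

### 3.3. Polynomial cost functions and positive-valued distributions

Call a shape *regular* if $1=r_0\le r_1\le\dots\le r_m$. Positive-valued shapes are regular by the Cauchy–Schwarz inequality. Since $a_j$ is the geometric mean of $r_0,\dots,r_{j-1}$, a regular shape also satisfies $a_1\le\dots\le a_m\le r_m$.

**Lemma 5.** *Let $V=\sum x_iX_i$, where $x_i\ge0$ and the $X_i$ are independent regular shapes. If $1\le j\le m$, $\mathbb EV^j=1$ and $\kappa\ge0$, then*
$$\mathbb EV^{j+1}+\kappa\le\sum_ix_i\big(r_j(X_i)+\kappa\,a_j(X_i)\big).$$

*Proof.* For $k\le j$, regularity gives $\mathbb EX_i^{k+1}\le r_j(X_i)\,\mathbb EX_i^k$ and $\mathbb EX_i^k\le a_j(X_i)^k$. Expand $V^j$ and use independence. All moments involved are positive, so
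$$\mathbb E[X_iV^j]\le r_j(X_i)\,\mathbb EV^j=r_j(X_i),\qquad 1=\mathbb EV^j\le\Big(\sum_ix_ia_j(X_i)\Big)^j.$$
The claim follows from $\mathbb EV^{j+1}=\sum_ix_i\mathbb E[X_iV^j]$. $\square$

**Theorem 6.** *Let $\mathcal X$ be a class of positive-valued shapes.*

*(a) If $\mathcal X=\{X\}$ and $n<\infty$, then $\mathrm{PoA}_m(\mathcal X,n)=\Gamma_m(X,\overline X_n)$.*

*(b) Let $H(\kappa)=\sup_{X\in\mathcal X}\big(r_m(X)+\kappa a_m(X)\big)$. Then*
$$\mathrm{PoA}_m(\mathcal X,\infty)=\inf_{\kappa>0}\ \max\Big\{H(\kappa),\ \frac{\beta_m^m\,H(\kappa)^{m+1}}{\kappa^m}\Big\}.\tag{9}$$

*(c) If one shape $X\in\mathcal X$ maximizes both $r_m$ and $a_m$, then $\mathrm{PoA}_m(\mathcal X,\infty)=\Phi_m(r_m(X),\mathbb EX^m)$.*

*Proof.* (a) The lower bound is Lemma 2(a). For the upper bound, take $\mu$ and $\kappa_j$ from (8). Lemma 5 gives (5). The function $y\mapsto\mathbb EU^{j+1}$ is convex and symmetric on $\mathbb R^n_+$, so it is at least $(\sum y_i)^{j+1}\,\mathbb E\overline X_n^{\,j+1}$. This gives (6).

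(b) Fix $\kappa$ with $H(\kappa)<\infty$. Let $\mu=H(\kappa)$, and let $\rho$ be the maximum in (9). Lemma 5 gives (5) for all $j\le m$, because $r_j\le r_m$ and $a_j\le a_m$. Also $K_j(\mu,\rho,1)\le K_m(\mu,\rho,1)\le\kappa$, which gives (6). So the constant $\mu$ certifies $\rho$.

Conversely, let $\mu(\cdot)$ certify $\rho$, and let $\mu^*=\sup\mu\le\rho$. For $X,Y\in\mathcal X$, apply (4) with $j=m$, $V=X/a_m(X)$ and $U=u\overline Y_k$. Expanding the power shows that $\mathbb E\overline Y_k^{\,m+1}\to1$ as $k\to\infty$. Passing to the limit and maximizing over $u$ gives
$$r_m(X)+K_m(\mu(Y),\rho,1)\,a_m(X)\le\mu(X)\le\mu^*.$$
Taking suprema over $X$ and $Y$ yields $H(\kappa)\le\mu^*$ for $\kappa=K_m(\mu^*,\rho,1)$. Since $\beta_m^m(\mu^*)^{m+1}/\kappa^m=\rho$, both terms in (9) are at most $\rho$.

(c) Substitute $\mu=r_m(X)+\kappa a_m(X)$ in (9) and use Lemma 3(a). $\square$

**Example 2.** Wang et al. (2013) suggested studying log-normal demands. A log-normal shape has $\mathbb EX^j=(1+\theta^2)^{j(j-1)/2}$. By part (c), the exact PoA over all networks, for log-normal demands with coefficients of variation at most $\overline\theta$, is
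$$\Phi_m\big((1+\overline\theta^2)^m,\ (1+\overline\theta^2)^{m(m-1)/2}\big).$$

We now turn to the sharp form of (2), where only the parameters $\overline\theta^{(j)}$ are known.

**Theorem 7.** *Let the demands be positive-valued, and put*
$$A=\overline\theta^{(m)},\qquad B=\overline\theta^{(m+1)},\qquad z=\min\Big\{\frac{\beta_m}{1-\beta_m},\ \sum_{k=1}^mA^{-k/m}\Big\}.$$
*Then*
$$\mathrm{PoA}\le B\,\beta_m^m\,\frac{(1+z)^{m+1}}{z^m}.\tag{10}$$
*The bound equals $B/(1-\beta_m)$ when $z=\beta_m/(1-\beta_m)$. It remains valid for arbitrarily dependent demands, and against a planner who observes the demands before routing.*

*For every list of values $\overline\theta^{(2)},\dots,\overline\theta^{(m+1)}$ that can occur, the bound is the supremum of the PoA over the instances with independent positive-valued demands and these values, with $n$ unrestricted.*

*Proof.* Write $\psi(t)=\beta_m^m(1+t)^{m+1}/t^m$ and $z^*=\beta_m/(1-\beta_m)$. Then $z^*\le m$, the function $\psi$ decreases on $(0,m]$, and $\psi(z^*)=1+z^*=1/(1-\beta_m)$.

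*Upper bound.* Put $\kappa=Bz$, $\mu=B(1+z)$ and $\rho=B\psi(z)$. Since $z\le z^*$, we have $\mu\le\rho$. Hence $K_j(\mu,\rho,1)\le K_m(\mu,\rho,1)=\kappa$.

Let $W$ be any convex combination of the shapes, independent or not, and let $a=a_m(W)$. By convexity, $1\le a\le A^{1/m}$ and $\mathbb EW^{m+1}\le B$. Therefore
$$1-a^{-m}=(a-1)\sum_{k=1}^ma^{-k}\ge(a-1)z.$$
As $W$ is regular, it follows for $1\le j\le m$ that
$$r_j(W)+\kappa a_j(W)\le r_m(W)+\kappa a\le B(a^{-m}+za)\le\mu .$$
This is (7). So (4) holds with the constant $\mu$, even with $(\sum y_i)^{j+1}$ in place of $\mathbb EU^{j+1}$.

Summing as in Theorem 1 gives $T(\mathbf p)\le\rho\sum_eu_ec_e(u_e)$, where $u_e$ are the mean link flows of any strategy. The mean flows of a planner who observes the demands are also the mean flows of some strategy. By Jensen's inequality, that planner's expected cost is at least $\sum_eu_ec_e(u_e)$.

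*Tightness.* Let $\mathcal X$ consist of all positive-valued shapes with $\mathbb EX^j\le\overline\theta^{(j)}$ for $j\le m+1$. We claim that for each $Y\in\mathcal X$ there are shapes $X\in\mathcal X$ with $(\mathbb EX^m,\mathbb EX^{m+1})$ arbitrarily close to $(\mathbb EY^m,B)$.

This is trivial if $B=1$. Otherwise $\overline\theta^{(j)}>1$ for all $j\ge2$. Replacing $Y$ by $(1-\delta)Y+\delta$ with small $\delta>0$, we may assume that its constraints of order $j\ge2$ are strict. Choose $B'\in(\mathbb EY^{m+1},B)$. Let $Z$ equal a large constant $L$ with probability $(B'-\mathbb EY^{m+1})/L^{m+1}$, and let it be distributed as $Y$ otherwise. As $L\to\infty$, the first $m$ moments of $Z/\mathbb EZ$ tend to those of $Y$, and its moment of order $m+1$ tends to $B'$. So $Z/\mathbb EZ\in\mathcal X$ for large $L$. Taking $B'$ close to $B$ proves the claim.

Apply the claim to $Y\equiv1$ and to a shape with $\mathbb EY^m=A$. We obtain
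$$H(Bt)\ge B\max\{1+t,\ A^{-1}+tA^{1/m}\}\qquad(t>0).$$
It remains to show that the maximum in (9), at $\kappa=Bt$, is at least $B\psi(z)$.

- If $t\le z$, the second term is at least $B\psi(t)\ge B\psi(z)$.
- If $t>z=z^*$, the first term is at least $B(1+z^*)=B\psi(z)$.
- If $t>z=\sum_kA^{-k/m}$, the second term is at least $B\beta_m^m(A^{-1}+tA^{1/m})^{m+1}/t^m$. This expression increases for $t\ge mA^{-1-1/m}$, and $z\ge m/A$ lies in that range. At $t=z$ it equals $B\psi(z)$, because $A^{-1}+zA^{1/m}=1+z$.

Theorem 6(b) completes the proof. $\square$

### 3.4. Polynomial cost functions and normal distributions

As in Wang et al. (2013), the cost polynomials are evaluated on the whole real line. The normal shape of variance $s$ has moments
$$g_j(s)=\sum_k\binom j{2k}(2k-1)!!\,s^k .$$
For $j\ge1$ they satisfy
$$g_{j+1}=g_j+js\,g_{j-1},\qquad s\,g_j'=\tfrac j2\,(g_j-g_{j-1}).\tag{11}$$
In this subsection we name a normal shape by its variance, writing $r_j(s)$, $a_j(s)$ and $\Gamma_m(s,s')$. Let $f(t)=(1+\sqrt{1+4t})/2$, so that $f(t)(f(t)-1)=t$.

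Part (b) of the next lemma adapts an estimate of Chowla et al. (1951) for the involution numbers $g_j(1)$.

**Lemma 8.**

*(a) $g_j(s)$ and $r_j(s)$ are nondecreasing in $s\ge0$.*

*(b) If $s\le1$, then $f(js)\le r_j(s)\le f((j+1)s)$ for all $j\ge0$. In particular, the shape is regular.*

*(c) If $0\le s'\le s\le1$, then $\big(g_j(s)/g_{j+1}(s')\big)^{1/j}$ is nondecreasing in $j\ge1$.*

*Proof.* (a) The statement for $g_j$ is clear. Let $C_k$ and $C_k'$ be the coefficients of $s^k$ in $g_{j+1}$ and $g_j$. Then $C'_k=(1-\frac{2k}{j+1})C_k$, so
$$g_{j+1}'g_j-g_{j+1}g_j'=\sum_{k>l}(k-l)(C_kC'_l-C_lC'_k)\,s^{k+l-1}\ge0 .$$

(b) The case $j=0$ is immediate. Let $j\ge1$ and $\phi=f((j-1)s)$, and assume $\phi\le r_{j-1}\le f(js)$. By (11), $r_j=1+js/r_{j-1}$. Hence
$$f(js)=1+\frac{js}{f(js)}\ \le\ r_j\ \le\ w:=1+\frac{js}{\phi}=\phi+\frac s\phi .$$
Since $s\le1\le\phi$, we have $\phi^2=\phi+(j-1)s\ge js$. Thus $w(w-1)=js(1+s/\phi^2)\le(j+1)s$, which means $w\le f((j+1)s)$.

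(c) By (11), the logarithm of the quantity in question is
$$\frac12\int_{s'}^s\Big(1-\frac1{r_{j-1}(t)}\Big)\frac{dt}t-\frac1j\log r_j(s').$$
The integral is nondecreasing in $j$ by (b). At variance $s'$, part (b) and Bernoulli's inequality give
$$r_{j+1}=1+\frac{(j+1)s'}{r_j}\le1+\frac{j+1}j(r_j-1)\le r_j^{(j+1)/j}.$$
So $\frac1j\log r_j(s')$ is nonincreasing. $\square$

To extend the argument of Theorem 4, we will split each demand into a deterministic part and a part of maximal variability. The following estimate shows that the deterministic part can be given a small enough multiplier.

**Lemma 9.** *Let $m\ge2$, $0<s\le1$ and $8\le n<\infty$. Let $\rho=\Gamma_m(s,s/n)$, with minimizer $\mu$ and with $\kappa_j$ as in (8). Put $\omega=f((m+1)s/n)$. Then $\omega(1+\kappa_j)\le\mu$ for $1\le j\le m$.*

*Proof.* Write $\ell_j=g_j(s/n)$, $\tau=(m+1)s/n$ and $\eta=(\omega-1)/(2\omega-1)$. Lemmas 3 and 8 give
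$$\frac{\ell_{j+1}}{\ell_j}\le\omega\quad(0\le j\le m),\qquad \frac\rho\mu=\max\Big\{1,\frac{g_m(s)}{(m+1)\ell_{m+1}}\Big\}.\tag{12}$$

*Step 1: degree $m$.* The derivative of $\log f$ with respect to $\log t$ is $(f-1)/(2f-1)$, which is increasing. Hence $f(t)\ge\omega(t/\tau)^\eta$ for all $t>0$. We have $g_m=r_0r_1\cdots r_{m-1}$ and $r_0r_1=1+s\ge f(s/2)^2$. With Lemma 8(b) and $n\ge8$, this gives
$$g_m(s)\ge f(s/2)^2\prod_{k=2}^{m-1}f(ks)\ge\omega^m\Lambda_m^\eta,\qquad \Lambda_m=\frac{(m-1)!}4\Big(\frac8{m+1}\Big)^m.\tag{13}$$
Here $\Lambda_2=16/9$ and $\Lambda_3=4$. For $m\ge3$,
$$\frac{\Lambda_{m+1}}{\Lambda_m}=\frac{8m}{m+1}\Big(\frac{m+1}{m+2}\Big)^{m+1}>\frac6{\mathrm e}>2,$$
so $\Lambda_m\ge2^{m-1}$ for $m\ge3$. In all cases $\Lambda_m>1$, and thus $\omega\le a_m(s)\le r_m(s)$. Now (8) gives $\omega(1+\kappa_m)\le\mu$.

*Step 2: lower degrees.* Put $L_j=\rho\ell_{j+1}/(\mu\omega^j)$. Substituting $u=z/\omega$ in the definition of $K_j$ shows that the assertion for degree $j$ is equivalent to
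$$\omega/\mu+z-1\le L_jz^{j+1}\qquad\text{for all }z\ge0.\tag{14}$$
Let $1\le j<m$. By (12), $L_j\ge L_m$, so Step 1 gives (14) for $z\le1$. To extend it to $z\ge1$, it suffices, by comparing derivatives, to show that $(j+1)L_j\ge1$.

If $\omega^j\le j+1$, this follows from $L_j\ge\omega^{-j}$. So suppose that $\omega^j>j+1$. By (12) and (13), $L_j\ge L_m\ge\Lambda_m^\eta/(m+1)$. It is therefore enough to prove
$$\Lambda_m^\eta\ge\frac{m+1}{j+1}.\tag{15}$$

If $j\le2$, then $\omega>\sqrt3$. Hence $\eta>2/7$ and $m+1\ge8\tau=8\omega(\omega-1)>10$. For $m\ge10$ we have $2^{2(m-1)/7}\ge(m+1)/2$, which gives (15).

If $j\ge3$, then $m\ge4$. Also $(j/(j-1))^j\le27/8<j+1$, so $\omega>j/(j-1)$ and $\eta>1/(j+1)$. Now (15) follows from
$$\Big(\frac{m+1}{j+1}\Big)^{j+1}\le \mathrm e^{(m+1)/\mathrm e}\le(3/2)^{m+1}\le2^{m-1}\le\Lambda_m.\qquad\square$$

**Theorem 10.** *Let $\mathcal X$ be the class of normal shapes with coefficient of variation in $[\underline\theta,\overline\theta]$, and let $n<\infty$.*

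*(a) For all values of the parameters,*
$$\Gamma_m(\overline\theta^2,\overline\theta^2/n)\le\mathrm{PoA}_m(\mathcal X,n)\le\Gamma_m(\overline\theta^2,\underline\theta^2/n)<\infty .$$
*In particular, the value is exact when $\underline\theta=\overline\theta$.*

*(b) If $s'\le s\le1$, then $\Gamma_m(s,s')=\Phi_m\big(r_m(s),\,g_m(s)/g_{m+1}(s')\big)$.*

*(c) If $\overline\theta\le1$, and $n=1$ or $n\ge8$, then for every $\underline\theta\le\overline\theta$,*
$$\mathrm{PoA}_m(\mathcal X,n)=\Phi_m\Bigg(\frac{g_{m+1}(\overline\theta^2)}{g_m(\overline\theta^2)},\ \frac{g_m(\overline\theta^2)}{g_{m+1}(\overline\theta^2/n)}\Bigg).$$

*Proof.* (a) A convex combination of at most $n$ independent shapes from $\mathcal X$ is normal with variance in $[\underline\theta^2/n,\overline\theta^2]$. Apply Lemma 8(a) and Lemma 2(a),(b).

(b) This follows from Lemma 8(b),(c) and Lemma 3(b).

(c) Only the upper bound remains. The case $m=1$ is Theorem 4, and the case $\overline\theta=0$ follows from (a). The case $n=1$ follows from (b) and Lemmas 2(c), 3(c) and 8(a).

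Otherwise put $s=\overline\theta^2$ and use the notation of Lemma 9 and its proof. In a configuration, write $X_i=(1-t_i)+t_iY_i$, where $t_i=\theta_i/\overline\theta$ and the $Y_i$ are independent normal shapes of variance $s$. Define
$$\mu_i=(1-t_i)\,\mu/\omega+t_i\,\mu .$$
By Lemma 9, these multipliers lie in $[1,\rho]$.

Let $1\le j\le m$ and $\mathbb EV^j=1$. Apply Lemma 5 to the constant shape 1 and the shapes $Y_i$. Together with (8) and Lemma 9, it gives
$$\mathbb EV^{j+1}+\kappa_j\le\sum_ix_i\Big[(1-t_i)(1+\kappa_j)+t_i\big(r_j(s)+\kappa_ja_j(s)\big)\Big]\le\sum_i\mu_ix_i .$$
This is (5).

Now put $u_0=\sum(1-t_i)y_i$, $u_1=\sum t_iy_i$ and $u=u_0/\omega+u_1$, so that $\sum\mu_iy_i=\mu u$. The variable $U$ is normal with mean $u_0+u_1$ and variance $s\sum t_i^2y_i^2\ge su_1^2/n$. Its moments are therefore at least those of $u_0+u_1\overline Y_n$. By (12), $\ell_k\ge\ell_{j+1}\,\omega^{-(j+1-k)}$ for $k\le j+1$. Hence
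$$\mathbb EU^{j+1}\ge\sum_{k=0}^{j+1}\binom{j+1}k u_0^{\,j+1-k}u_1^k\,\ell_k\ \ge\ \ell_{j+1}\,u^{j+1}.$$
The left side of (6) is thus at most $\mu u-\rho\ell_{j+1}u^{j+1}\le\kappa_j$. So the multipliers certify $\rho$. $\square$

## 4. Discussion

For affine costs, the right side of (1) is strictly decreasing in $\underline\theta$. Theorem 4 therefore improves it whenever $\underline\theta<\overline\theta$, and shows that it is tight for every $n$ when $\underline\theta=\overline\theta$.

For positive-valued demands, (2) applies only if $\beta_mA^{1+1/m}<1$, where $A=\overline\theta^{(m)}$. In that range, the inequality of arithmetic and geometric means and the estimate $\sqrt{\beta_m}\le m/(m+1)$ give
$$\sum_{k=1}^mA^{-k/m}\ge mA^{-(m+1)/(2m)}>m\sqrt{\beta_m}\ge(m+1)\beta_m\ge\frac{\beta_m}{1-\beta_m}.$$
So (10) equals $\overline\theta^{(m+1)}/(1-\beta_m)$ there, which is strictly below (2) whenever $A>1$. In particular, the PoA stays finite at the point where (2) diverges. Table 1 shows that this simple expression holds over a much wider range. Beyond that range, (10) is still exact.

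*Table 1. Ranges of $A=\overline\theta^{(m)}$ (approximate values).*

| Degree | Bound (2) applies | Bound (10) equals $\overline\theta^{(m+1)}/(1-\beta_m)$ | $1/(1-\beta_m)$ |
|---|---|---|---|
| $m=2$ | $A<1.89$ | $A\le5.26$ | 1.626 |
| $m=3$ | $A<1.75$ | $A\le7.65$ | 1.896 |
| $m=4$ | $A<1.65$ | $A\le10.11$ | 2.151 |

For normal demands, put $g_j=g_j(\overline\theta^2)$, $\ell_j=g_j(\underline\theta^2/n)$ and $q_j=g_j/\ell_{j+1}$. Theorem 15 of Wang et al. (2013) gives the bound
$$\max_{1\le j\le m}\ \frac{g_{j+1}}{\ell_j-\beta_j\,g_j\,q_j^{1/j}},$$
provided that all denominators are positive. Taking $\mu=\rho$ in (8) gives the same expression with $\ell_j$ replaced by $g_j\ge\ell_j$. Hence Theorem 10(a) is never worse. By Theorem 10(b), it is strictly better when $m\ge2$ and $\underline\theta^2/n<\overline\theta^2\le1$.

Table 2 illustrates the size of the improvement for quartic costs.

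*Table 2. Comparison for $m=4$ (rounded).*

| Demands | $n$ | Wang et al. (2013) | Exact value |
|---|---|---|---|
| Normal, $\underline\theta=\overline\theta=0.3$ | 2 | 4.73 | 2.82 |
| Normal, $\underline\theta=\overline\theta=0.3$ | 10 | 14.6 | 3.12 |
| Normal, $\overline\theta=0.5$, any $\underline\theta$ | 10 | not applicable | 4.67 |
| Uniform on $[1,3]$, up to scale | $\infty$ | 18.5 | 3.08 |
| Log-normal, $\overline\theta=0.3$ | $\infty$ | not applicable | 3.61 |
| Exponential | $\infty$ | not applicable | 120 |

Finally, Wang et al. observed that the network topology affects the PoA under stochastic demands. Theorem 1 makes this precise. Once $n$ is fixed, the worst case is already approached on networks in which every path contains only one link of nonzero cost.

## 5. Conclusions

We have characterized the PoA under stochastic demands by single-link inequalities with one multiplier for each demand shape. For affine costs this gives the exact value for all parameters. For polynomial costs it removes the earlier restrictions on variability, and gives the best possible moment bound for positive-valued demands.

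Two cases are covered by Theorem 1 but still lack an explicit formula. The first is that of normal demands with $m\ge2$ and $\underline\theta<\overline\theta$, when $2\le n\le7$, or when $n\ge 2$ and $\overline\theta>1$. There we have only the two-sided estimate of Theorem 10(a). The second is that of several positive-valued shapes with $m\ge2$ and a fixed finite $n\ge2$.

## References

Bilò, V., 2018. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. *Theory of Computing Systems* 62, 1288–1317.

Chandan, R., Paccagnan, D., Marden, J. R., 2019. When smoothness is not enough: toward exact quantification and optimization of the price of anarchy. arXiv:1911.07823.

Chowla, S., Herstein, I. N., Moore, W. K., 1951. On recursions connected with symmetric groups I. *Canadian Journal of Mathematics* 3, 328–334.

Christodoulou, G., Koutsoupias, E., Spirakis, P. G., 2011. On the performance of approximate equilibria in congestion games. *Algorithmica* 61, 116–140.

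Cominetti, R., Scarsini, M., Schröder, M., Stier-Moses, N. E., 2019. Ordinary and prophet planning under uncertainty in Bernoulli congestion games. arXiv:1903.03309.

Correa, J., Hoeksma, R., Schröder, M., 2019. Network congestion games are robust to variable demand. *Transportation Research Part B* 119, 69–78.

Correa, J. R., Schulz, A. S., Stier-Moses, N. E., 2008. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64, 457–469.

Koutsoupias, E., Papadimitriou, C., 1999. Worst-case equilibria. In: *Proceedings of STACS*, pp. 404–413.

Nadav, U., Roughgarden, T., 2010. The limits of smoothness: a primal-dual framework for price of anarchy bounds. In: *Proceedings of WINE*, pp. 319–326.

Roughgarden, T., 2003. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 341–364.

Roughgarden, T., 2015. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62 (5), Article 32.

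Roughgarden, T., Tardos, É., 2002. How bad is selfish routing? *Journal of the ACM* 49, 236–259.

Wang, C., Doan, X. V., Chen, B., 2013. Price of anarchy for non-atomic congestion games with stochastic demands. arXiv:1310.4874.

Wang, C., Doan, X. V., Chen, B., 2014. Price of anarchy for non-atomic congestion games with stochastic demands. *Transportation Research Part B* 70, 90–111.

Wardrop, J. G., 1952. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers* 1, 325–362.
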